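# On the Cost of Avoiding Degenerate Simplex Pivots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kukharenko and Sanità showed that the simplex algorithm can leave any non-optimal vertex after a linear number of degenerate pivots. We ask whether it can afford to do without such pivots when it has the choice.

The answer is negative. We construct linear programs of dimension $d+1$ with $O(d^2)$ inequalities that are solved by two pivots, one of them degenerate. They can also be solved without degenerate pivots, but this takes more than $2^{d-1}$ pivots. It follows that, under the standard tie-breaking rules for the ratio test, every pivot rule that prefers non-degenerate pivots is exponential. We also prove that it is PSPACE-complete to decide whether degenerate pivots can be avoided.

## 1 Introduction

The simplex algorithm solves a linear program (LP) $\min\{c^Tx: Ax=b,\ x\ge 0\}$, with $A\in\mathbb R^{m\times n}$, by moving from one feasible basis to the next. In each step, called a *simplex pivot*, a variable with negative reduced cost enters the basis, and a variable attaining the minimum in the ratio test leaves it. The pivot is *degenerate* if the current vertex does not change. We call a sequence of simplex pivots from a given initial basis a *run*. A run *solves* the LP if it ends at an optimal vertex, and it is *strict* if none of its pivots is degenerate.

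One way to deal with degenerate pivots is to bound their number. The antistalling rule of Kukharenko and Sanità [12] uses an improving feasible direction as a guide, and leaves any non-optimal vertex after at most $n-m-1$ degenerate pivots. Building on it, Black, Kafer and Sanità [2] showed how to leave along a shadow edge from a compatible basis, and Sanità [14] obtained runs of polynomial length on all 0/1-polytopes.

Another way is to avoid them. The greatest improvement rule makes a degenerate pivot only when no other is available, and the positive edge rule [13] is designed to detect non-degenerate pivots cheaply. The antistalling rule, in contrast, may choose a degenerate pivot although a non-degenerate one is at hand. It is natural to ask whether this is ever needed:

*If an LP can be solved by a strict run, can it be solved by a strict run that is not much longer than a shortest run?*

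Kalai [9] proved that every vertex of a $D$-dimensional polytope with $n$ facets is joined to an optimum by a monotone path of length $n^{O(\log D)}$. One might hope for at least this bound for strict runs. Our main result, proved in Section 2, shows that it fails.

**Theorem 1.** *For every $d\ge 2$ there is an LP with a bounded feasible region, $n=O(d^2)$, $n-m=d+1$ and encoding length polynomial in $d$, together with an initial feasible basis, such that:*

*(a) the LP can be solved by a strict run, and the shortest such run has $2^{d-1}+1$ pivots;*

*(b) the LP can be solved by two pivots, one of them degenerate. The antistalling rule does so when guided by the direction to the optimum.*

The bound in (a) holds for all choices of entering and leaving variables. The solving runs that we construct can all be made to end at an optimal *basis*, so our results also hold under that stopping criterion.

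In Section 3 we use the same construction to determine how hard it is to tell whether degenerate pivots can be avoided.

**Theorem 2.** *It is PSPACE-complete to decide whether a rational LP can be solved by a strict run from a given feasible basis. This holds even for instances that can be solved by two pivots.*

We then derive two consequences. First, with least-index, largest-pivot or lexicographic tie-breaking, every rule that makes a non-degenerate pivot whenever it can is exponential, even if it knows the optimum. Second, an LP that needs no degenerate pivot may need an almost linear number of them to be solved in polynomially many steps.

The first consequence extends Jeroslow's lower bound for the greatest improvement rule [8]. Superpolynomial bounds for whole classes of rules were obtained in [6] by restricting the information that a rule may use. We make no such restriction. Closest in spirit to Theorem 1 is the result of Black and Xue [4] that all coherent monotone paths of a polytope can be exponentially long. It concerns a different class of paths and uses a different construction. As for complexity, finding a shortest monotone path is NP-hard [5], even on simple polytopes [3], and predicting the behavior of particular pivot rules is PSPACE-complete [1, 7]. Theorem 2 fixes neither a rule nor a bound on the length. To our knowledge, the length and the existence of strict runs have not been studied before.

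## 2 A locked Klee–Minty cube

This section proves Theorem 1. We first fix notation and explain the mechanism in three dimensions. The construction is slightly more general than Theorem 1 requires, so that it can be reused in Section 3.

### 2.1 Preliminaries

We describe LPs by inequalities $g(u)\ge0$, with $g$ affine and $u\in\mathbb R^D$. Taking the values $g(u)$ as variables gives the standard equality form, with $n-m=D$. The non-basic variables of a feasible basis form a *cobasis* $N$, which is a set of $D$ linearly independent inequalities that are tight at a vertex.

The *ray* of $f\in N$ is the direction along which $f$ increases at rate $1$ while the other members of $N$ stay tight. Its cost is the reduced cost of $f$. A simplex pivot *releases* some $f$ whose ray has negative cost and follows the ray as far as possible. It then replaces $f$ by any inequality that decreases along the ray and is tight at the endpoint. The pivot is non-degenerate exactly when the ray is a feasible direction.

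We use the Klee–Minty cube [11] in the version of Kitahara and Mizuno [10], up to a change of coordinates. For $u\in\mathbb R^d$, put $u_{d+1}:=0$ and
$$\sigma_{i,0}:=u_i-u_{i+1},\qquad \sigma_{i,1}:=2^{d-i+1}-1-u_i-u_{i+1}\qquad(1\le i\le d).$$
Let $P$ be the polytope on which all $\sigma_{i,b}$ are non-negative. Downward induction on $i$ shows that on $P$
$$0\le u_i\le 2^{d-i+1}-1,\qquad 1\le\sigma_{i,0}+\sigma_{i,1}\le 2^{d-i+1}-1. \tag{1}$$
For $v\in\{0,1\}^d$, the equations $\sigma_{i,v_i}=0$ define a vertex $u(v)$ of $P$, and $u(\mathbf 0)=0$. At $u(v)$ we use the *local coordinates* $z_i:=\sigma_{i,v_i}$. The unit vector $e_j$ is then the direction of the edge that *flips* coordinate $j$ of $v$.

We minimize $-u_1$. Since $u_i-u_i(v)=(-1)^{v_i}\big(z_i+u_{i+1}-u_{i+1}(v)\big)$, this objective equals, up to a constant,
$$c_v(z):=\sum_i s_i(v)z_i,\qquad\text{where } s_i(v):=-(-1)^{v_1+\dots+v_i}.$$
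The *sign* $s_i$ depends only on the prefix $v_{\le i}$, so we use the same notation for $v\in\{0,1\}^k$ with $k\le d$. All signs at $\mathbf 0$ are $-1$, and flipping $j$ reverses exactly the signs $s_i$ with $i\ge j$. Moreover,
$$v_i=0\iff s_i(v)=s_{i-1}(v)\qquad(i\ge2). \tag{2}$$

For a subcube $F$ of $\{0,1\}^k$, let $\mathrm{fix}(F)$ be the set of coordinates that it fixes, let $F_i$ be their values, and put
$$\varphi_F:=\sum_{i\in \mathrm{fix}(F)}\sigma_{i,F_i}.$$
By (1), $\varphi_F(u(v))$ is zero if $v_{\le k}\in F$ and at least $1$ otherwise. We say that $F$ *contains* a flip if it contains both of its endpoints.

### 2.2 A geometric intuition

Suppose that the algorithm has just flipped coordinate $j$ and wants to flip $i$ next, and that the objective is $z_j-z_i-z_k$. We would like to force a flip of $k$ in between. To this end we replace the facet $z_k\ge0$ by two slightly tilted ones,
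$$z_k+\varepsilon z_i\ge0\qquad\text{and}\qquad z_k+\varepsilon z_j\ge0.$$
The first contains the incoming edge and the second contains the outgoing edge. The algorithm arrives with the first in its cobasis, together with $z_i\ge 0$. The ratio test on arrival has a tie between $z_j\ge0$ and the second.

If the algorithm takes $z_j\ge 0$, the ray of $z_i$ is $(z_j,z_i,z_k)=(0,1,-\varepsilon)$, which is improving but infeasible. If it takes the second tilted facet, the ray is $(1,1,-\varepsilon)$, which is feasible but not improving. So a strict run cannot flip $i$ yet. It can, however, take $z_j\ge0$ and flip $k$. The opposite facet is tilted in the same way, and the ratio test there offers the inequality that contains the desired edge.

Thus $k$ must be flipped between any two flips of smaller coordinates, and each new coordinate doubles the length of the run. It remains to achieve this at exponentially many vertices with few inequalities, and to show that the tilting creates no shortcuts.

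### 2.3 The construction

Fix a set $E\subseteq\{5,\dots,d\}$ whose elements differ pairwise by at least $5$. Coordinates in $E$ are *free* and all others are *locked*. For Theorem 1 we will take $E=\emptyset$.

Coordinate $j$ is *legal* at $v\in\{0,1\}^k$ if $s_j(v)=-1$ and $s_i(v)=+1$ for all locked $i$ with $j<i\le k$. It is then also legal at every prefix of $v$ of length at least $j$. After a legal flip of $j$, every locked $i>j$ has sign $-1$. A *legal walk* starts at $\mathbf 0$ and consists of legal flips.

We call $v\in\{0,1\}^k$ *tame* if, for every $a\le k$ and every $j$ that is legal at $v_{\le a}$, we have $v_i=0$ for $j+5\le i\le a-2$. Prefixes of tame vertices are tame.

**Lemma 1.** *Suppose that $v\in\{0,1\}^k$ satisfies $v_\ell\le v_{\ell-2}$ for all free $\ell\le k$. If $j$ is legal at $v$, then $v_i=0$ for all $i\ge j+5$. In particular, $v$ is tame.*

*Proof.* Let $\ell$ be free with $j+4\le\ell\le k$. The coordinates $\ell-3,\ell-2,\ell-1$ are locked and larger than $j$, so they have sign $+1$. By (2), $v_{\ell-2}=0$. Hence $v_\ell=0$ and $s_\ell=+1$. Thus all coordinates from $j+4$ on have sign $+1$, and (2) gives the first claim. Applying it to the prefixes of $v$ gives the second. ∎

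For $v\in\{0,1\}^a$, let $r$ be the largest index with $r\le a-2$ and $v_r=1$, or $r=0$ if there is none. The *cell* of $v$ is the subcube of all vectors that agree with $v$ in every coordinate $i\ge r-4$. All of these vectors have the same $r$, so the cells partition $\{0,1\}^a$, and there are at most $64a$ of them. If $v$ is tame and $j$ is legal at $v$, then $r\le j+4$, so the cell of $v$ fixes $j$.

For $1\le k\le d$ we define a family $\mathcal F_k$ of subcubes of $\{0,1\}^{k-1}$.

- If $k$ is free, its only member is the whole cube.
- If $k\le3$, its members are $\{\mathbf 0\}$ and all edges of the cube.
- If $k\ge4$ is locked, its members are $\{\mathbf 0\}$ and the subcubes
$$\{0,1\}^{k-3}\times\{\alpha\}\times\{\beta\},\qquad V\times\{0,1\}\times\{\beta\},\qquad V\times\{\alpha\}\times\{0,1\}, \tag{3}$$
where $\alpha,\beta\in\{0,1\}$ and $V$ is a cell of $\{0,1\}^{k-3}$.

**Lemma 2.** *The members of $\mathcal F_k$ cover $\{0,1\}^{k-1}$. Every legal flip from a tame vertex of $\{0,1\}^{k-1}$ is contained in exactly one member. If $k$ is locked, no member contains two consecutive such flips.*

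*Proof.* The covering is clear. Two consecutive legal flips concern different coordinates, since a coordinate has sign $+1$ after its flip. The claims for free $k$ and for $k\le 3$ are now immediate, so let $k\ge 4$ be locked.

A flip of $k-2$ lies in exactly one subcube of the second kind in (3), and in no other member. The same holds for a flip of $k-1$ and the third kind. A legal flip of $j\le k-3$ from a tame vertex lies in exactly one subcube of the first kind. It lies in no other member, because the relevant cell fixes $j$.

Two consecutive flips in one member would therefore both concern coordinates at most $k-3$. But one of $k-2,k-1$ is locked and has sign $-1$ after the first flip, so the second flip is not legal. ∎

Put $\varepsilon_k:=6^{-k}$. The inequalities of *level* $k$ are
$$g_{k,b,F}:=\sigma_{k,b}+\varepsilon_k\varphi_F\ \ge\ 0\qquad(b\in\{0,1\},\ F\in\mathcal F_k).$$
Let $Q$ be the polytope defined by these $O(d^2)$ inequalities and the bounds $-1\le u_i\le 2^d$. Then $P\subseteq Q$, and the bounds are not tight anywhere on $P$. The inequality $g_{k,b,F}$ is tight at $u(v)$ if and only if $v_k=b$ and $v_{\le k-1}\in F$. In that case it reads, in local coordinates,
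$$z_k+\varepsilon_k\sum_{i\in\mathrm{fix}(F)}z_i\ \ge\ 0. \tag{4}$$
The initial cobasis $N^0$ has one member of each level $k$. It is $g_{k,0,F}$, with $F=\{\mathbf 0\}$ if $k$ is locked and $F=\{0,1\}^{k-1}$ if $k$ is free. The member of level $1$ is just $\sigma_{1,0}$.

### 2.4 Proof of Theorem 1

We analyze strict runs one level at a time. For $v\in\{0,1\}^k$, let $T(v)$ be the set of inequalities of level at most $k$ that are tight at the vertices with prefix $v$. We view them as linear forms on $\mathbb R^k$, as in (4), and let $C(v)$ be the cone that they define. This cone contains all unit vectors. By Lemma 2, $T(v)$ has a member of every level up to $k$.

A *$k$-run* is a sequence of pairs $(v,N)$, where $v\in\{0,1\}^k$ and $N\subseteq T(v)$ consists of $k$ linearly independent forms. It starts with $\mathbf 0$ and the first $k$ members of $N^0$. Each step does the following:

1. Choose $j$ with $s_j(v)=-1$ such that $z_j$ occurs in exactly one $f\in N$. Equivalently, the ray of $f$ is a positive multiple of $e_j$.
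2. Flip $j$, obtaining $\bar v$.
3. Replace $f$ by any member of $T(\bar v)$ in which $z_j$ occurs.

The other members of $N$ stay tight and keep their forms, and linear independence is preserved. Since $P\subseteq Q$, the $d$-runs are exactly the strict runs on $Q$ from $N^0$ in which every chosen ray is a positive multiple of a unit vector.

In a $k$-run, we call $N$ *regular* if it has exactly one member $g=g_{k,b,F}$ of level $k$. The initial cobasis is regular. A flip of $k$ from a regular cobasis exchanges $g$ for another inequality of level $k$. A flip of $j<k$ releases a member of $N\setminus\{g\}$, since $z_j$ must occur in one of these $k-1$ independent forms on $\mathbb R^{k-1}$. In that case $z_j$ does not occur in $g$, so $F$ contains the flip.

Consequently, if all cobases of a $k$-run are regular, we obtain a $(k-1)$-run by deleting coordinate $k$, its flips and the inequalities of level $k$. We call it the *projection* of the run.

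Finally, we call $z\in\mathbb R^k$ *uphill* at $v\in\{0,1\}^k$ if
$$c_v(z)\ge\tfrac13\varepsilon_k\|z\|_1.$$
The uphill vectors form a convex cone, which contains $e_j$ whenever $s_j(v)=+1$. From now on, $v'$ and $z'$ denote $v$ and $z$ without their last coordinate. We have
$$z'\text{ uphill at }v'\ \text{ and }\ |z_k|\le\varepsilon_k\|z'\|_1\quad\Longrightarrow\quad z\text{ uphill at }v. \tag{5}$$
Indeed, in this case $c_v(z)\ge 2\varepsilon_k\|z'\|_1-\varepsilon_k\|z'\|_1\ge\frac12\varepsilon_k\|z\|_1$.

The next lemma shows that there are no shortcuts.

**Lemma 3.** *Let $(v,N)$ be the last pair of a $k$-run all of whose vertices are tame, and let $z\in C(v)$ be a ray of $N$.*

*(a) Either $z$ is uphill, or $z$ is a positive multiple of $e_j$ for some $j$ that is legal at $v$.*

*(b) If $N$ is not regular, then $z$ is uphill.*

*Proof.* We use induction on $k$ and, for fixed $k$, on the length of the run. For $k=1$, the cobasis is regular, $z=e_1$, and the claim is clear. Let $k\ge2$. Applying the statement to the earlier pairs shows that all flips of the run are legal and that all cobases before $N$ are regular.

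**Case I:** *$N$ is regular.* Write $N=N'\cup\{g\}$ with $g=g_{k,b,F}$. Then $(v',N')$ is the last pair of the projection. The ray of $g$ is $e_k$. It is uphill if $s_k(v)=+1$, and otherwise $k$ is legal.

For any other ray $z\in C(v)$, the vector $z'$ is a ray of $N'$ that lies in $C(v')$, and
$$z_k=-\varepsilon_k\sum_{i\in\mathrm{fix}(F)}z_i. \tag{6}$$
If $z'$ is uphill, then so is $z$, by (5). Otherwise, by induction, $z'$ is a positive multiple of $e_j$ with $j$ legal at $v'$. By Lemma 2, some member of $\mathcal F_k$ contains this flip, and the corresponding inequality of $T(v)$ gives $z_k\ge0$. In view of (6), we get $j\notin\mathrm{fix}(F)$ and $z_k=0$. So $z$ is a positive multiple of $e_j$, and $F$ contains the flip of $j$.

It remains to show that $s_k(v)=+1$ if $k$ is locked. Since $F\ne\{\mathbf 0\}$, the inequality $g$ is not the initial one. It was therefore brought in by the latest flip of $k$, after which $s_k$ was $+1$. All later flips are contained in $F$. If there were any, the last of them and the flip of $j$ would be two consecutive legal flips in $F$, contradicting Lemma 2. Hence $s_k(v)=+1$, and $j$ is legal at $v$.

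**Case II:** *$N$ is not regular.* Then the last step flipped some $j<k$ and brought in an inequality $g^*$ of level $k$ in which $z_j$ occurs. In particular, $k$ is locked. As the flip was legal,
$$s_j(v)=+1\qquad\text{and}\qquad s_k(v)=-1.$$
Write $N=L\cup\{g,g^*\}$. Here $g=g_{k,b,F}$, the subcube $F$ contains the last flip, and $L$ consists of $k-2$ independent forms on $\mathbb R^{k-1}$ that vanish at $e_j$.

The ray of $g^*$ is a positive multiple of $e_j$, which is uphill. The ray of $g$ is $e_k-\varepsilon_k^{-1}e_j$. It violates the members of $T(v)$ of level $j$, so it is not in $C(v)$.

Now let $z\in C(v)$ be the ray of some $f\in L$. Then $z'\in C(v')$, and (6) holds. Let $\alpha\ge0$ be maximal such that
$$y:=z'-\alpha e_j\in C(v').$$
The maximum exists because $T(v')$ has a member of level $j$. By maximality, $y$ is a zero of some $\tilde g\in T(v')$ in which $z_j$ occurs. Thus $y$ is the ray of $f$ in $L\cup\{\tilde g\}$. Moreover, $(v',L\cup\{\tilde g\})$ ends a $(k-1)$-run with tame vertices: choose $\tilde g$ instead of $g^*$ in the last step, and project. So the induction hypothesis applies to $y$.

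If $y$ is uphill, then so is $z'=y+\alpha e_j$, and (5) finishes the proof. Otherwise $y=\beta e_i$ with $\beta>0$ and $i$ legal at $v'$. Let $G\in\mathcal F_k$ contain the flip of $i$ at $v'$. The flips of $j$ and $i$ are consecutive. By Lemma 2, $F$ therefore fixes $i$ but not $j$, and $G$ fixes $j$ but not $i$.

Now (6) gives $z_k=-\varepsilon_k\beta$, and the inequality $g_{k,b,G}\in T(v)$ gives $z_k+\varepsilon_k\alpha\ge0$. Hence $\alpha\ge\beta$, and
$$c_v(z)=\alpha-\beta+\varepsilon_k\beta\ \ge\ \varepsilon_k\alpha\ \ge\ \tfrac13\varepsilon_k\|z\|_1.$$
So $z$ is uphill. ∎

Conversely, ties can be broken so that the run does not get stuck.

**Lemma 4.** *Every legal walk through tame vertices of $\{0,1\}^d$ is traced by a $d$-run.*

*Proof.* When $k$ is flipped to the value $b$, bring in $g_{k,b,F}$, where $F\in\mathcal F_k$ contains the walk's next flip of a coordinate smaller than $k$. If there is no such flip, take any $F$ that contains the current prefix. We show that each flip is possible and that the cobasis keeps one member of each level.

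Suppose that $j$ is to be flipped. The variable $z_j$ occurs in the member of level $j$. It does not occur at smaller levels, or at larger free levels. If $i>j$ is locked, then $s_i=+1$, so the latest flip among $1,\dots,i$ exists and was a flip of $i$. The member of level $i$ was then chosen to contain the present flip, so $z_j$ does not occur in it. ∎

We complete the construction with a pyramid, which is the example used in [12] to show that short paths can come at the price of degeneracy. Let $Q'$ be $Q$, possibly with further inequalities that hold strictly at $u=0$. For an inequality $g(u)=a^Tu+\beta$ of $Q'$, write $\hat g(u,\tau):=a^Tu+\beta\tau$. With $K:=2^{d+1}$, consider
$$
\begin{array}{rl}
\min & K\tau-u_1\\
\text{s.t.} & \hat g(u,\tau)\ge0\quad\text{for all inequalities } g \text{ of } Q',\\
& p:=1-\tau\ge0,\qquad h:=\sigma_{1,0}+p\ge0,\qquad K\tau-u_1\ge0.
\end{array} \tag{7}
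$$
The last two inequalities are redundant. The feasible region is the pyramid with base $Q'\times\{1\}$ and apex $(0,0)$, and the apex is the unique optimum. We start at $(u,\tau)=(0,1)$. The initial cobasis consists of $p$, $h$ and the inequalities $\hat g$ with $g\in N^0\setminus\{\sigma_{1,0}\}$.

An *exit run* is a strict run on $Q'$ from $N^0$ that ends with the first pivot releasing $\sigma_{1,0}$.

**Lemma 5.** *(a) The LP (7) can be solved by a strict run if and only if $Q'$ has an exit run. A shortest such run has one pivot more than a shortest exit run.*

*(b) Guided by the direction to the apex, the antistalling rule solves (7) with one degenerate and one non-degenerate pivot.*

*Proof.* (a) As long as $p$ and $h$ are in the cobasis, the ray of $p$ decreases the tight inequality $\sigma_{1,0}$, so a strict run cannot release $p$. All other rays stay in the base, where $h=\sigma_{1,0}$ and the objective is $K-u_1>0$. Hence, up to and including the release of $h$, the strict runs of (7) correspond to those on $Q'$, with $h$ in the role of $\sigma_{1,0}$. A strict run to the apex thus consists of an exit run and at least one more pivot.

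Conversely, after an exit run the cobasis consists of $p$ and $d$ inequalities $\hat g$. The latter are tight at the apex, so releasing $p$ leads there.

(b) We need only the following part of the rule [12]. Given the guide $y$, it releases the inequality of most negative reduced cost among the members of the cobasis that increase along $y$. If the pivot is degenerate and some blocking inequality is constant along $y$, it brings in such an inequality and keeps $y$.

In the coordinates $z_i=\sigma_{i,0}$ and $p$, the objective is $K-Kp-\sum_i z_i$, and $y=(z,p)=(0,1)$. Only the members $p$ and $h=z_1+p$ of the cobasis increase along $y$. Let $w\in\mathbb R^d$ be the ray of $\sigma_{1,0}$ in $N^0$. By (4),
$$S:=\sum_i w_i=\prod_{k\ge2\text{ locked}}(1-\varepsilon_k)\in(0,1].$$
The ray of $h$ is $(w,0)$, with cost $-S\ge-1$. The ray of $p$ is $(-w,1)$, with cost $S-K<-1$. So the rule releases $p$. This pivot is degenerate, and every blocking inequality is some $\hat g$, which is constant along $y$. The new cobasis consists of $h$ and $d$ inequalities $\hat g$. The ray of $h$ is now $y$, and the next pivot reaches the apex. ∎

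In both parts, the last pivot may bring in $K\tau-u_1\ge0$, which yields an optimal basis.

*Proof of Theorem 1.* Take $E=\emptyset$, $Q'=Q$ and the LP (7). By Lemma 1, all vertices are tame. By Lemma 3 and induction on the number of pivots, every strict run on $Q$ is a $d$-run and traces a legal walk. By Lemma 4, every legal walk occurs in this way. The exit runs are those that end with the first flip of coordinate $1$.

At most one coordinate is legal at any vertex, namely the largest one with sign $-1$. So there is at most one legal walk that ends with the first flip of coordinate $1$. To obtain it, start with the single flip in $\{0,1\}^1$. For $k=2,\dots,d$, insert a flip of $k$ before every flip of the current walk. Each inserted flip turns $s_k$ from $-1$ to $+1$, and the following flip turns it back, so the walk stays legal. Its final length is $2^{d-1}$. Lemma 5 now gives both statements. ∎

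## 3 Exploiting the construction for hardness

Free coordinates give a strict run choices. To prove Theorem 2, we add inequalities that stop the run after a wrong choice.

Assume that $d\ge 5$ and that $d-2,d-1,d$ are locked. Let $\mathcal H$ be a family of *forbidden* subcubes of $\{0,1\}^d$, each of which avoids $\mathbf 0$ and fixes only coordinates in $\{2,\dots,d-3\}$. We require $\mathcal H$ to include
$$\{v: v_\ell=1,\ v_{\ell-2}=0\}\qquad\text{for every free }\ell. \tag{8}$$
Let $Q'$ arise from $Q$ by adding
$$\gamma_H:=\sigma_{d,1}-2\sigma_{d-1,0}+7\varphi_H\ \ge\ 0\qquad(H\in\mathcal H).$$
By (1), we have $\sigma_{d-1,0}\le3$ on $P$. Therefore
$$\gamma_H(u(v))\ge1\ \text{ if } v\notin H,\qquad \gamma_H(u(v))=1-v_d\ \text{ if } v\in H\text{ and }v_{d-1}=0. \tag{9}$$
A legal walk is *good* if it avoids all forbidden subcubes and ends with its first flip of coordinate $1$.

**Lemma 6.** *$Q'$ has an exit run if and only if there is a good walk.*

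*Proof.* Vertices outside the forbidden subcubes are tame, by (8) and Lemma 1, and all $\gamma_H$ are positive there. So a good walk yields an exit run by Lemma 4.

Conversely, consider a strict run on $Q'$. By Lemma 3, it proceeds as a $d$-run with legal flips until it first chooses a flip, say of $j_0$, whose endpoint $v$ lies in some $H\in\mathcal H$. Then $2\le j_0\le d-3$. It suffices to show that the run can make at most one further pivot, and that this pivot flips $d$.

At $v$, the coordinates $d-2,d-1,d$ have sign $-1$, so $v_{d-1}=v_d=0$ by (2). By (9), all added inequalities hold strictly at $u(v)$. Thus the run reaches $v$ as a $d$-run.

We check that $v$ is tame. Let $j$ be legal at $v_{\le a}$, where we may assume $j\le a-2$. If $j_0\le a-2$, then one of $a-1,a$ is locked and has sign $-1$, contradicting the legality of $j$. So $j_0>a-2$, and $v_{\le a-2}$ is a prefix of the preceding vertex. Lemma 1, applied to this prefix, gives $v_i=0$ for $j+5\le i\le a-2$.

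Only $d$ is legal at $v$. If the run continues, Lemma 3 shows that its cobasis at $v$ is regular and that it flips $d$. By (9), it reaches the vertex $\bar v=(v',1)$, where $s_d=+1$ and $\gamma_H$ is tight. The new cobasis is $N'\cup\{g\}$ for some $g$, where $(v',N')$ ends a $(d-1)$-run with tame vertices.

Let $z$ be a feasible ray of this cobasis. Then $z'$ is zero or a ray of $N'$ in $C(v')$. Only $d-1$ is legal at $v'$, so Lemma 3 leaves two possibilities.

- The vector $z'$ is uphill, possibly zero. A tight inequality of level $d$ gives $z_d\ge-\varepsilon_d\|z'\|_1$. Hence $c_{\bar v}(z)\ge 2\varepsilon_d\|z'\|_1+z_d\ge0$.
- We have $z'=\beta e_{d-1}$ with $\beta>0$. Then $\gamma_H$ gives $z_d\ge2\beta$. Hence $c_{\bar v}(z)=z_d-\beta>0$.

So no non-degenerate simplex pivot is available. ∎

Now consider a quantified Boolean formula
$$\Phi=\forall X_1\exists Y_1\cdots\forall X_t\exists Y_t\ \psi,$$
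where $t\ge1$ and $\psi$ is in conjunctive normal form, with no clause containing complementary literals. Deciding whether $\Phi$ is true is PSPACE-complete [16].

Put $d:=5t+4$ and $E:=\{5i+1: 1\le i\le t\}$. *Block* $i$ consists of the coordinates $5i-3,\dots,5i+1$. Its first coordinate represents $X_i$, and its last, which is free, represents $Y_i$. The block is *active* at $v$ if $(v_{5i-1},v_{5i})=(1,0)$. Besides the subcubes (8), we forbid one subcube for each clause. It consists of the vertices at which all blocks are active and the clause is false.

**Lemma 7.** *There is a good walk if and only if $\Phi$ is true.*

*Proof.* Consider a legal walk that ends with its first flip of coordinate $1$. We disregard its last vertex, which is forbidden only if the preceding one is. For $k\ge 1$, a *$k$-phase* is a maximal subwalk on which $v_{\le k}$ is constant. It begins at $\mathbf 0$ or just after a flip of a coordinate at most $k$, and it is followed by such a flip. Every locked coordinate larger than $k$ therefore has sign $-1$ at the start of the phase and sign $+1$ at its end. In particular, if $k+1$ is locked, then $v_{k+1}$ takes both values during the phase.

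Suppose that the walk is good. We have just seen that a visited prefix of length $k$ has two visited extensions if $k+1$ is locked. It has at least one if $k+1$ is free. This defines a strategy for the existential player. Start with $v_1=0$. Given the value of $X_i$, append it to the current prefix, followed by $0,1,0$. Then choose $Y_i$ so that the resulting prefix is visited. The final prefix belongs to a visited vertex at which all blocks are active. This vertex is not forbidden, so $\psi$ is satisfied.

Conversely, fix a winning strategy. We build a good walk one coordinate at a time, starting with the single flip in $\{0,1\}^1$. For a locked coordinate $k$, we insert a flip of $k$ before every flip, as in the proof of Theorem 1.

For a free coordinate $\ell=5i+1$, consider any $(\ell-4)$-phase of the walk built so far. It fixes $X_1,\dots,X_i$ and has eight vertices, with the following values.

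| vertex | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $v_{\ell-2}\,v_{\ell-1}$ | 00 | 01 | 11 | 10 | 10 | 11 | 01 | 00 |
| $s_{\ell-1}$ | $-$ | $+$ | $-$ | $+$ | $-$ | $+$ | $-$ | $+$ |

If the strategy sets $Y_i=0$, we keep $v_\ell=0$ throughout the phase. Otherwise we flip $\ell$ to $1$ at the third vertex and back to $0$ at the sixth. By (2), $s_\ell=-1$ before each of these two flips, so they are legal. The other flips stay legal because $\ell$ is free.

In the resulting walk, $v_\ell=1$ implies $v_{\ell-2}=1$ for every free $\ell$. Whenever block $i$ is active, its last coordinate has the value that the strategy prescribes for $Y_i$. Hence no forbidden subcube is visited. ∎

*Proof of Theorem 2.* A strict run can be guessed one pivot at a time, storing only the current basis. So the problem is in PSPACE by Savitch's theorem [15]. The LP (7) associated with $\Phi$ can be written down in polynomial time. By Lemmas 5, 6 and 7, it can always be solved by two pivots, and it can be solved by a strict run if and only if $\Phi$ is true. ∎

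### 3.1 Application to pivot rules

Call a rule for the entering variable *eager* if it chooses a non-degenerate simplex pivot whenever one exists. It may be randomized, use unlimited memory, and know an optimal solution.

**Corollary 1.** *Suppose that ties in the ratio test are broken by least index, by largest pivot element, or lexicographically. After a suitable ordering and scaling of its variables, every eager rule needs more than $2^{d-1}$ pivots on the LP of Theorem 1.*

*Proof.* Consider the exit run constructed in Lemma 4, viewed as a run of (7). By Lemma 3 and the proof of Lemma 5, before each of its pivots exactly one entering variable gives a non-degenerate simplex pivot. It therefore suffices to make the tie-breaking rule agree with this run at all pivots before the last.

Call $g_{k,b,F}$ *useful* if $F$ contains the projection of a legal flip of some $j<k$ from a vertex $v\in\{0,1\}^k$ with $v_k=b$. By (2), such a vertex has $v_{j+1}=1$ and $v_{j+2}=\dots=v_k=0$. For $k\ge 4$ and $b=1$, this means that $F$ is of the third kind in (3). For $b=0$, it is of the second kind with $\beta=1$ or of the first kind with $\beta=0$. So, for fixed $k$ and $b$, the subcubes of the useful inequalities are pairwise disjoint. The same is immediate for $k\le3$. Hence at most one useful inequality of each level is tight at any vertex.

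At a flip of $j>1$, our run brings in a useful inequality of level $j$. All tied inequalities contain $z_j$, so they have level at least $j$. At each level above $j$, the tight useful inequality is already in the cobasis. So the run chooses the only useful inequality in the tie. Each of the three rules can be made to do the same.

*Least index.* Number the useful inequalities first.

*Largest pivot element.* The pivot elements of the tied inequalities are proportional to their coefficients of $z_j$ in (4). This coefficient is $1$ for the useful inequality and at most $1$ for the others. Divide all inequalities that are not useful by $2$.

*Lexicographic.* This rule acts as if the $i$-th inequality outside the initial cobasis were relaxed by $\eta^i$, for an infinitesimal $\eta>0$. Number the useful inequalities last. No member of $N^0$ occurs in a tie, because a legal flip never leads to the prefix $\mathbf 0$. The current cobasis consists of initial and useful inequalities. So every tied inequality that is not useful is relaxed by an amount of larger order than the useful one and than all members of the cobasis. The useful inequality therefore attains the minimum ratio. ∎

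A single degenerate pivot suffices in Theorems 1 and 2. Taking products shows that an almost linear number can be needed.

**Corollary 2.** *(a) There is a family of LPs that can be solved both by a strict run and by at most $2n$ pivots, but for which every solving run with $o(n/\log^4 n)$ degenerate pivots has length $n^{\Omega(\log n)}$.*

*(b) For every fixed $\delta>0$, it is PSPACE-hard to distinguish LPs that can be solved by a strict run from LPs for which every solving run has at least $n^{1-\delta}$ degenerate pivots.*

*Proof.* Take the product of $q$ copies of (7), with the sum of their objectives. A run of the product is an interleaving of runs of the copies. If it has fewer than $q$ degenerate pivots, it is strict in some copy.

For (a), use the LP of Theorem 1 with $d=\lceil\log^2q\rceil$. Then $q\le n=O(q\log^4q)$, and $2q$ pivots solve the product. Every solving run with fewer than $q$ degenerate pivots is longer than $2^{d-1}=n^{\Omega(\log n)}$.

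For (b), use the LP of Theorem 2. If it has $n_0$ variables, take $q=n_0^{\lceil1/\delta\rceil}$. Then $n=qn_0$ and $q\ge n^{1-\delta}$. ∎

## 4 Final remarks

Our LPs contain redundant inequalities, but the results do not depend on this. One can replace each $g\ge0$ by $g-w_g\ge0$ and $w_g\ge0$, where $w_g$ is a new variable of cost $M$. Since some point satisfies all the original inequalities strictly, every new inequality defines a facet. If $M$ exceeds the absolute value of every reduced cost of the original LP, no $w_g$ ever enters the basis, and the runs are unchanged. This doubles $n$ and raises the dimension in Theorem 1 to $O(d^2)$.

Corollary 1 has two limitations. It does not cover the positive edge rule, which recognizes only some of the non-degenerate pivots. It also does not cover arbitrary tie-breaking, since an eager rule could get stuck on purpose and thereby become free to make degenerate pivots. We do not know whether some LP defeats all eager rules under all choices of the leaving variable.

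It would also be interesting to know whether the gap of Theorem 1 occurs for the combinatorial LPs of [12], or for 0/1-polytopes, where short runs always exist [14]. Finally, the bound of [12] concerns *consecutive* degenerate pivots. Corollary 2 shows that the smallest possible *total* number is hard to approximate. We do not know whether this number is always bounded by a polynomial in $n$.
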